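# The Price of Monotone Actions in Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some decisions can be revised in only one direction, so a learner that passes the optimum cannot return to it. We study stochastic bandit convex optimization with nondecreasing actions, and determine how smoothness, curvature and dimension govern the cost of this restriction. In one dimension, the minimax regret for convex losses with a $\nu$-Hölder derivative is $\Theta(T^{(3+\nu)/(4+2\nu)})$. In particular, it is $\Theta(T^{2/3})$ for smooth convex losses. For smooth and strongly convex losses it is $\Theta(\sqrt T\log T)$, and the logarithm is necessary even for quadratics of known curvature. In dimension $d\ge2$, smooth and strongly convex losses admit sublinear regret if and only if the condition number is at most $(\sqrt d+1)/(\sqrt d-1)$. Strictly below this threshold the regret is $\widetilde\Theta(\sqrt T)$. Above it the regret is linear, even without noise.

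## 1 Introduction

Learning by experimentation usually assumes that a poor trial can be undone. In many applications it cannot. A retailer in a clearance sale may only deepen its discount, and a dose-escalation protocol may only raise the dose. A provider that promises fairness over time may not treat today's customers worse than yesterday's (Jia et al., 2021; Chen, 2021; Gupta and Kamble, 2021).

Choosing how fast to advance involves a tradeoff. A slow learner spends many rounds at actions that it will later abandon. A fast learner may pass the optimum, and it then pays for the error in every remaining round.

Two cases have been understood up to logarithmic factors. For Lipschitz unimodal losses, the regret over $T$ rounds is $\widetilde\Theta(T^{3/4})$ (Jia et al., 2021; Chen, 2021). For smooth and strongly convex losses that are univariate or separable, Salem et al. (2021) obtain $\widetilde O(\sqrt T)$. These results leave three questions open. What is the optimal regret for smooth convex losses without curvature? Does monotonicity cost anything when curvature is present? Is learning possible when the coordinates of the decision interact?

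We answer all three. In the table, $\kappa$ is the condition number and $\kappa_d=(\sqrt d+1)/(\sqrt d-1)$.

| Losses | Earlier guarantee | Minimax regret |
|---|---|---|
| Lipschitz convex, $d=1$ | $\widetilde O(T^{3/4})$ | $\Theta(T^{3/4})$ |
| Smooth convex, $d=1$ | $\widetilde O(T^{5/7})$ | $\Theta(T^{2/3})$ |
| Smooth strongly convex, $d=1$ | $\widetilde O(\sqrt T)$ | $\Theta(\sqrt T\log T)$ |
| Same, $d\ge2$ and $\kappa<\kappa_d$ | separable losses only | $\widetilde\Theta(\sqrt T)$ |
| Same, $d\ge2$ and $\kappa>\kappa_d$ | separable losses only | $\Theta(T)$ |

The main obstacle to exact rates is that a monotone learner cannot resample an earlier action to confirm a comparison. Running every comparison at high confidence avoids this difficulty but loses logarithmic factors. We instead confirm a suspected slope on new intervals further ahead, and raise the confidence only while the evidence persists. Convexity orders the slopes of these intervals, which keeps unsuccessful confirmations cheap.

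**Related Work.** Without a constraint on the order of actions, stochastic bandit convex optimization has regret $\widetilde O(\sqrt T)$ in every fixed dimension (Agarwal et al., 2013). The order $\sqrt T$ is necessary even for smooth and strongly convex losses (Shamir, 2013). While smoothness and curvature do not affect the exponent in that problem, we show that they determine it for monotone policies.

The closest literature concerns markdown pricing and fairness over time. Jia et al. (2021) and Chen (2021) traverse a uniform grid until the loss visibly rises. For smooth losses, the same search with a coarser grid gives the $\widetilde O(T^{5/7})$ entry above. Jia et al. (2022) classify parametric demand families, and prove a $\log^2T$ lower bound when a single price identifies the model. Salem et al. (2021) choose steps from conservative secant estimates, an idea that our strongly convex algorithms also use. Our convex lower bound follows the hidden-turn argument of the first two papers, with a different slope. Unlike these works, we obtain nonparametric rates that are exact up to constants in one dimension, and we treat nonseparable losses.

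Our tests are related to sequential analysis (Wald, 1945) and to noisy search without a union bound (Feige et al., 1994). We select their accuracy by comparing nested averages, as in the method of Lepski (1990). The additional difficulty here is that each confirmation uses up part of the distance that the learner can safely travel.

## 2 Problem Setup

In round $t=1,\dots,T$, the learner chooses $x_t\in[0,1]^d$ and observes $y_t=f(x_t)+\xi_t$, where $f$ is unknown. A policy may randomize, and it knows $T$ and the class containing $f$. It is *monotone* if $x_1\le x_2\le\cdots\le x_T$ in every coordinate.

**Assumption 1 (Noise).** Given the history and $x_t$, the noise satisfies $\mathbb E[e^{\lambda\xi_t}]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

Write $\Delta(x)=f(x)-\min f$ for the gap. The minimax regret of a class $\mathcal F$ is

$$
\mathcal R_T^\star(\mathcal F)=\inf_{\text{monotone policies}}\ \sup_{f\in\mathcal F,\ \text{noise}}\ \mathbb E\sum_{t=1}^T\Delta(x_t).
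$$

All our lower bounds hold for standard Gaussian noise. We consider two families of classes.

**Assumption 2 (The class $\mathcal C_\nu$, $0\le\nu\le1$).** We have $d=1$ and $f(x)=f(0)-\int_0^xs(u)\,du$. The function $s$ is nonincreasing, vanishes at some $x^\star\in[0,1]$, and satisfies $|s(x)-s(y)|\le|x-y|^\nu$ for $x\ne y$.

Thus $\mathcal C_1$ consists of the $1$-smooth convex losses with a stationary minimizer. The class $\mathcal C_0$ contains every $\frac12$-Lipschitz convex loss.

**Assumption 3 (The class $\mathcal S_d(\kappa)$, $\kappa\ge1$).** The loss is the restriction of a $(1/\kappa)$-strongly convex function on $\mathbb R^d$ with $1$-Lipschitz gradient, whose minimizer $x^\star$ lies in $[0,1]^d$. We write $s=-\nabla f$.

Throughout, $T$ is sufficiently large, and $L$ is the smallest power of two with $L\ge2\log T$. The symbols $\lesssim$, $O$, $\Omega$ and $\Theta$ hide constants depending only on $\nu$, $\kappa$ and $d$.

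## 3 Proposed Algorithms

Every algorithm starts at the origin. To *commit* means to play the current action in all remaining rounds.

### 3.1 Slope Certification

The basic measurement has a step $h\le1$, an accuracy $g\le1$ and a confidence $\ell\ge1$.

> **Probe$(h,g,\ell)$.** Let $n=\lceil4\ell/(gh)^2\rceil$. Play the current action $x$ for $n$ rounds, then play $x+h$ for $n$ rounds. Return $\hat s$, the first average minus the second, divided by $h$.

A probe takes at most $10\ell/(gh)^2$ rounds. It estimates the secant $\bar s=(f(x)-f(x+h))/h$, which lies in $[s(x+h),s(x)]$. By Assumption 1, given the history,

$$
\mathbb P(\hat s-\bar s\ge zg)\le e^{-\ell z^2},\qquad \mathbb P(\hat s-\bar s\le-zg)\le e^{-\ell z^2}\qquad(z>0).\tag{1}
$$

The next procedure tries to establish that $s$ has fallen below a threshold $\tau$.

> **Certify$(\tau,g,h)$.** For $\ell=2,4,8,\dots,L$, run Probe$(h/\ell,g/\ell,\ell)$. Return *failure* as soon as $\hat s>\tau-3g/\ell$. If this never happens, return *success*.

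A call advances the action by at least $h/2$ and by less than $h$.

**Lemma 1 (Certification).** *Let $f\in\mathcal C_\nu$, and let a call start at $x$, end at $x'$ and take $N$ rounds. Given the history:*

*(a) $\mathbb P(\text{success and }s(x')\ge\tau)\le e^{-L}$.*

*(b) If $s(x)\le\tau-zg$ with $z\ge2$, then $\mathbb P(\text{failure})\le2e^{-z^2/2}$.*

*(c) We always have $N\lesssim L^5/(gh)^2$. Moreover, $\mathbb E[N\mathbf 1\{\text{failure}\}]\lesssim1/(gh)^2$.*

The last bound holds however close the slope is to $\tau$. The thresholds become more lenient as $\ell$ grows, so failing after an earlier pass requires a large estimation error.

### 3.2 Convex Losses

For the class $\mathcal C_\nu$, set

$$
H=T^{-1/(4+2\nu)},\qquad G=H^\nu,\qquad\epsilon=GH,\qquad\text{so that}\qquad T\epsilon=\frac1{GH^3}=T^{\frac{3+\nu}{4+2\nu}}.\tag{2}
$$

Passing the optimum by a distance $H$ costs at most $\epsilon$ per round.

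> **Algorithm 1.** Whenever a call or a visit below would start at a point $x>1-H$, commit instead.
>
> **Step 1: Descending the steep region.** For $g=1,\frac12,\frac14,\dots$ with $g\ge G$, let $h_g=H(G/g)^{1/4}$ and repeat Certify$(2g,g,h_g)$ until it succeeds.
>
> **Step 2: Detecting the turn.** Let $p_1$ be the current action and $p_k=p_1+(k-1)H$. Visit $p_1,p_2,\dots$ as follows.
>
> 1. Play $p_k$ for $\lceil\epsilon^{-2}\rceil$ rounds. Let $Y_k$ be the average observation divided by $\epsilon$.
> 2. For $j\le k$, let $\bar Y_{k,j}$ be the mean of $Y_{k-j+1},\dots,Y_k$. Let $J_k$ be the largest $j$ such that $\bar Y_{k,j}\ge\bar Y_{k,j'}+1$ for some $j'\in(j,k]$. Put $J_k=1$ if there is none.
> 3. Call Certify$(0,G/J_k,H)$. Commit on success, and move to $p_{k+1}$ on failure.

A large $J_k$ suggests that the loss has been rising slowly over a long stretch. Only then does the algorithm pay for a very accurate test.

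### 3.3 Strongly Convex Losses

For $\mathcal S_1(\kappa)$, the expensive task is to find the scale of the initial slope while hardly moving. Here we set $H=L^{1/2}T^{-1/4}$.

> **Algorithm 2.**
>
> **Step 1: Finding the scale.** For $g=1,\frac12,\frac14,\dots$ with $g\ge2H$, commit if $x>1-2H$, and otherwise make one *attempt*. The attempt runs Probe$(H\ell/L,g,\ell)$ for $\ell=1,2,4,\dots,L$, and is *abandoned* as soon as $\hat s<2g$. If an attempt is not abandoned, set $q=g/2$ and go to Step 2. If all are abandoned, commit.
>
> **Step 2: Tracking the slope.** While $q\ge H$ and $x+q/8\le1$, run Probe$(q/8,q/8,L)$ and replace $q$ by $\hat s-q/4$. Then commit.

### 3.4 Interacting Coordinates

In several dimensions, a coordinate can have a negative partial derivative although it has already passed its optimal value. The following lemma limits this effect. Subscripts here index coordinates, and

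$$
m=\frac{\kappa+1}2,\qquad r=\frac{\kappa-1}2,\qquad\gamma=m-r\sqrt d .
$$

For $d\ge2$, the number $\gamma$ has the same sign as $\kappa_d-\kappa$.

**Lemma 2 (Safe coordinate).** *Let $f\in\mathcal S_d(\kappa)$, $v=x^\star-x$ and $s=s(x)$. Suppose that $M>0$ satisfies $v_j\ge-M$ and $\min(v_j,s_j)\le M$ for all $j$. Then $\|v\|\le2\kappa\sqrt d\,M$, and every $i$ with $|s_i|\le M$ satisfies*

$$
v_i\ge ms_i-r\sqrt d\,M .
$$

When $\gamma>0$, the lemma makes it safe to increase the steepest coordinate.

> **Climb$(w,h,B)$.** Repeat the following.
>
> 1. *Sweep.* Run Probe$(h,w,L)$ along each coordinate $j$ with $x_j+h\le1$, obtaining $\hat s_j$. Put $\hat s_j=0$ for the other coordinates.
> 2. *Move.* Let $i$ maximize $\hat s_i$. If $\hat s_i\le Bw$, return. Otherwise replace $x_i$ by $\min(1,x_i+w)$.
>
> **Algorithm 3.** If $\gamma>0$, set $B=(4m+1)/\gamma$, $N_0=\lceil4\kappa d(B+2)\rceil+1$, $\delta=LT^{-1/4}$ and $h=\delta/(N_0L)$. Run Climb$(w,h,B)$ for $w=1,\frac12,\frac14,\dots$ with $w\ge\delta$, and commit.
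>
> If $\gamma=0$, run Climb once with $w=T^{-1/9}$, $h=w^2/(3d)$ and $B=4m+2$, and commit.

## 4 Theoretical Analysis

This section states the minimax rates and explains where they come from. The proofs are in Appendix B.

**Theorem 1 (Convex losses).** *For every $\nu\in[0,1]$,*

$$
\mathcal R_T^\star(\mathcal C_\nu)=\Theta\!\left(T^{\frac{3+\nu}{4+2\nu}}\right).
$$

*Algorithm 1 attains this rate. For $\nu=0$, the lower bound holds even among $\frac18$-strongly convex losses.*

Neither smoothness nor strong convexity alone therefore permits $\widetilde O(\sqrt T)$ regret. The hardest losses have slope of order $G$. Steeper slopes are cheap to verify, while flatter slopes leave little to lose. At slope $G$, the learner must inspect about $1/H$ intervals for a possible turn. Each inspection takes about $\epsilon^{-2}$ rounds at a gap of order $G$.

**Theorem 2 (Strongly convex losses).** *For every $\kappa\ge1$,*

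$$
\mathcal R_T^\star(\mathcal S_1(\kappa))=\Theta(\sqrt T\log T).
$$

*Algorithm 2 attains this rate. The lower bound holds for the family $f(x)=x^2/2-ax+c$, with $a\in[0,1]$ and $c\in\mathbb R$.*

On this family, an unrestricted learner has regret $O(\sqrt T)$. It plays each endpoint $\lceil\sqrt T\rceil$ times and commits to its clipped estimate of $a$. The extra logarithm is thus caused by monotonicity. Since $c$ is unknown, the learner must vary its action on each of about $\log T$ time scales. All these movements point the same way, so they add up.

**Theorem 3 (Condition-number threshold).** *Let $d\ge2$ and $\kappa_d=(\sqrt d+1)/(\sqrt d-1)$.*

*(a) If $\kappa<\kappa_d$, then $\sqrt T\log T\lesssim\mathcal R_T^\star(\mathcal S_d(\kappa))\lesssim\sqrt T\log^2T$.*

*(b) If $\kappa=\kappa_d$, then $\mathcal R_T^\star(\mathcal S_d(\kappa))\lesssim T^{7/9}\log T$.*

*(c) If $\kappa>\kappa_d$, then $\mathcal R_T^\star(\mathcal S_d(\kappa))=\Theta(T)$. This remains true when the learner observes $f(x_t)$ and $\nabla f(x_t)$ exactly.*

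For two coordinates, the threshold is $3+2\sqrt2\approx5.83$. For many coordinates it is about $1+2/\sqrt d$. Above the threshold, local information can be consistent with any one coordinate already being at its optimal value, so every substantial move may be a permanent error. Guarantees for separable losses therefore do not extend to general smooth and strongly convex losses.

## 5 Conclusion

We determined the minimax regret of monotone bandit convex optimization in one dimension, up to constants, for Hölder-smooth convex losses and for smooth strongly convex losses. In higher dimensions, we identified exactly which condition numbers permit sublinear regret.

Several questions remain. First, the bounds in Theorem 3(a) differ by a factor of $\log T$. Second, Theorem 3(b) shows that learning is possible at the threshold, but we do not claim that its rate is optimal. Finally, our algorithms know the horizon and the regularity parameters, and the cost of adapting to them is open.

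# Appendices

## A Additional details for Section 3

### A.1 Proof of Lemma 1

Let $\bar s_\ell$ be the secant of the probe with confidence $\ell$, and let $e_\ell$ be its estimation error. Convexity gives $s(x)\ge\bar s_2\ge\bar s_4\ge\cdots$.

**(a)** On the stated event, $\bar s_L\ge s(x')\ge\tau$ and the last probe passes. Hence $e_L\le-3g/L$, which has probability at most $e^{-9L}$ by (1).

**(b)** Failure at confidence $\ell$ requires $e_\ell>(z\ell-3)g/\ell$. Since $z,\ell\ge2$, we have $z\ell-3\ge z/2$. The failure probability is therefore at most $\sum_{\ell=2,4,\dots}e^{-\ell z^2/4}\le2e^{-z^2/2}$.

**(c)** The probe with confidence $\ell$ takes at most $10\ell^5/(gh)^2$ rounds. A call that ends with this probe takes at most twice as many, which proves the first bound.

Suppose that the call passes at $\ell$ and fails at $2\ell$. Since $\bar s_{2\ell}\le\bar s_\ell$,

$$
e_{2\ell}-e_\ell>\frac{3g}{\ell}-\frac{3g}{2\ell}=\frac g{2\ell}+\frac g\ell .
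$$

Then $e_{2\ell}>g/(2\ell)$ or $e_\ell<-g/\ell$, which has probability at most $2e^{-\ell}$. Consequently,

$$
\mathbb E[N\mathbf 1\{\text{failure}\}]\le\frac{20}{(gh)^2}\Big(2^5+\sum_{\ell\ge2}2(2\ell)^5e^{-\ell}\Big)\lesssim\frac1{(gh)^2}.\qquad\blacksquare
$$

### A.2 Proof of Lemma 2

The hypotheses imply $s_jv_j\le M(|s_j|+|v_j|)$. Indeed, if both factors are positive, the smaller is at most $M$. If both are negative, then $|v_j|\le M$. Strong convexity and $\|s\|\le\|v\|$ now give

$$
\|v\|^2/\kappa\le\langle s,v\rangle\le2M\sqrt d\,\|v\|,
$$

which is the first claim.

For an $\alpha$-strongly convex function with $1$-Lipschitz gradient, Theorem 2.1.12 of Nesterov (2004) states that

$$
(1+\alpha)\langle\nabla f(y)-\nabla f(x),y-x\rangle\ge\alpha\|y-x\|^2+\|\nabla f(y)-\nabla f(x)\|^2 .
$$

With $y=x^\star$ and $\alpha=1/\kappa$, this reads $\sum_jt_j\le0$, where

$$
t_j=(v_j-s_j)(v_j-\kappa s_j)=(v_j-ms_j)^2-r^2s_j^2 .
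$$

If $t_j<0$, then $v_j$ lies strictly between $s_j$ and $\kappa s_j$. Thus $s_j$ and $v_j$ have the same sign and $|s_j|<|v_j|$, and the hypotheses give $|s_j|\le M$. It follows that $t_j\ge-r^2M^2$ for every $j$. Hence $t_i\le(d-1)r^2M^2$, and so $(v_i-ms_i)^2\le dr^2M^2$. $\blacksquare$

## B Proofs for Section 4

We use two observations repeatedly.

First, let Algorithm 1 or 2 run, beyond round $T$ if necessary, until it commits at a point $x_\infty$. Let $\Lambda$ be the sum of the gaps over the rounds before commitment in which $x_t<x^\star$. Since $\Delta$ is nondecreasing to the right of $x^\star$,

$$
\sum_{t\le T}\Delta(x_t)\le\Lambda+T\Delta(x_\infty).\tag{B.1}
$$

Gaps are bounded in all our classes, so an event of probability $O(1/T)$ contributes $O(1)$ to the regret.

Second, the *history stopped at round $\tau$* consists of the policy's random seed, the actions through $x_\tau$ and the observations before round $\tau$. If the stopping rule never applies, it is the whole history. By the chain rule, the KL divergence between two laws of this history is the expected sum of the conditional divergences of $y_t$ over $t<\tau$.

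### B.1 Proof of Theorem 1

Assumption 2 gives $|s|\le1$ and $\Delta(x)\le|x-x^\star|^{1+\nu}$. It also gives $\Delta(x)\le s(x)$ for $x\le x^\star$. Moreover,

$$
\Delta(x+H)\le2\Delta(x)+2\epsilon\qquad(x^\star\le x\le1-H).\tag{B.2}
$$

To see this, consider $y\in[x,x+H]$. If $x-H\ge x^\star$, integrate $-s(y)\le-s(y-H)+G$. Otherwise, integrate $-s(y)\le(2H)^\nu\le2G$.

Algorithm 1 makes at most $2/h_g$ calls at level $g$, and at most $1/H$ visits in Step 2. The total number of calls is $O(T)$. Let $\mathcal E$ be the event that every successful call ends at a point where $s$ is below the call's threshold. By Lemma 1(a), $\mathbb P(\mathcal E^c)\lesssim1/T$.

Write $\Delta_+(x)=\Delta(x)\mathbf 1\{x>x^\star\}$. Let $p_1$ be the point at which Step 1 ends, even if it ends by committing.

**(I) Cost of Step 1.** On $\mathcal E$, we have $s\le4g$ throughout level $g$. This follows from the success at the previous level, or from $s\le1$ at the first level.

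Level $g$ contains at most one successful call. By Lemma 1(c), its expected length is $O\big((h_g^{-1}+L^5)/(gh_g)^2\big)$. Since $L^5h_g\le L^5H\lesssim1$, the contribution of Step 1 to $\mathbb E[\Lambda\mathbf 1_{\mathcal E}]$ is at most a constant times

$$
\sum_g\frac1{gh_g^3}=\frac1{GH^3}\sum_g\Big(\frac Gg\Big)^{1/4}\lesssim\frac1{GH^3}.
$$

**(II) Overshoot in Step 1.** Let $N_g$ count the calls at level $g$ that start at or beyond $x^\star$. By Lemma 1(b) with $z=2$, each succeeds with conditional probability at least $1/2$. Thus $\mathbb EN_g^2\le6$. We also have

$$
(p_1-x^\star)_+\le H+\sum_gh_gN_g,\qquad\sum_gh_g\lesssim H .
$$

Minkowski's inequality gives $\mathbb E(p_1-x^\star)_+^2\lesssim H^2$. Since $1+\nu\le2$,

$$
\mathbb E\Delta_+(p_1)\lesssim H^{1+\nu}=\epsilon.\tag{B.3}
$$

**(III) Cost of Step 2.** Condition on the history at the end of Step 1. Put $\zeta_k=Y_k-f(p_k)/\epsilon$. If visit $k$ does not occur, put $\zeta_k=0$ and $J_k=1$. The variables $\zeta_k$ satisfy the conditional moment bound of Assumption 1.

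Only visits with $p_k<x^\star$ contribute to $\Lambda$. For such a visit, $f(p_1)\ge\cdots\ge f(p_k)$. Hence $J_k\ge j\ge2$ requires that, for some $i\ge j$, the mean of $\zeta_{k-i+1},\dots,\zeta_k$ has absolute value at least $1/2$. Therefore

$$
\mathbb P(J_k\ge j)\le\sum_{i\ge j}2e^{-i/8},\qquad\text{and so}\qquad\mathbb EJ_k^2\lesssim1 .
$$

By Lemma 1(c), the plays at $p_k$ and a failed call take $O(\epsilon^{-2})$ rounds in expectation.

On $\mathcal E$, a successful call ends beyond $x^\star$. Among the visits considered, it can occur only at the single index with $p_k<x^\star<p_{k+1}$. That call has expected length $O(L^5\epsilon^{-2})$.

Finally, on $\mathcal E$ we have $s<4G$ during every visit, because the last level of Step 1 has $g<2G$. The contribution of Step 2 to $\mathbb E[\Lambda\mathbf 1_{\mathcal E}]$ is thus

$$
O\!\left(\frac{G(H^{-1}+L^5)}{\epsilon^2}\right)=O\!\left(\frac1{GH^3}\right).
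$$

**(IV) Overshoot in Step 2.** Keep the same conditioning, and put $F_k=\Delta(p_k)/\epsilon$ for $p_k\le1$. The algorithm never passes the last such grid point. We may therefore assume that one of them is at least $x^\star$, since otherwise $\Delta_+(x_\infty)=0$. Let $k_0$ be the first such index. Then $F_{k_0}\le1+\Delta_+(p_1)/\epsilon$.

We claim that, for every $u\ge8$,

$$
\mathbb P\big(\Delta_+(x_\infty)/\epsilon>4(F_{k_0}+u)+6\big)\le e^{-u^2/128}+2e^{-u^2/8}.\tag{B.4}
$$

Let $k>k_0$ be the first index with $p_k\le1-H$ and $D:=F_k-F_{k_0}\ge u$. If there is none, (B.2) shows that the event in (B.4) is empty. Otherwise, two applications of (B.2) give $F_{k+1}\le4(F_{k_0}+u)+6$. The event then requires that visit $k$ occurs and that its call fails.

Set

$$
\sigma=F_k-F_{k-1},\qquad j=\lceil D/(2\sigma)\rceil,\qquad j'=k-k_0+1 .
$$

Convexity gives $\sigma(k-k_0)\ge D$, so $j<j'$. It also gives

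$$
\frac1j\sum_{i<j}F_{k-i}\ge F_k-\frac{\sigma(j-1)}2\ge F_k-\frac D4,\qquad\frac1{j'}\sum_{i<j'}F_{k-i}\le\frac{F_{k_0}+F_k}2=F_k-\frac D2,
$$

where the sums start at $i=0$. Hence $\bar Y_{k,j}-\bar Y_{k,j'}$ is at least $u/4$ plus a fixed linear combination of the $\zeta_i$. The squared coefficients of this combination sum to $1/j-1/j'\le1$. The probability that the visit occurs with $J_k<j$ is therefore at most $e^{-(u/4-1)^2/2}\le e^{-u^2/128}$.

If $J_k\ge j$, then

$$
-s(p_k)\ge\frac{\sigma\epsilon}H=\sigma G\ge\frac u2\cdot\frac G{J_k}.
$$

By Lemma 1(b), the call fails with conditional probability at most $2e^{-u^2/8}$. This proves (B.4). Integrating it and using (B.3) gives $\mathbb E\Delta_+(x_\infty)\lesssim\epsilon$.

On $\mathcal E$, the algorithm commits at a point $x_\infty\le x^\star$ only if $x_\infty>1-H$, and then $\Delta(x_\infty)\le\epsilon$. Combining these bounds with (B.1) and (2) proves the upper bound.

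**(V) Lower bound.** For $a\in[0,1]$, define

$$
f_a(x)=\frac G{16}(1-x)^2+\frac{(x-a)_+^{1+\nu}}{2(1+\nu)} .
$$

Its derivative is nondecreasing, has Hölder constant at most $G/8+1/2\le1$, and vanishes in $[a,1]$. For $\nu=0$, we select the subgradient $0$ at $a$. Thus $f_a\in\mathcal C_\nu$. When $\nu=0$, we have $G=1$, and $f_a$ is $\frac18$-strongly convex.

Consider $a=2kH$ for $0\le k<K:=\lfloor1/(4H)\rfloor$. The cells $(a,a+2H]$ are disjoint subsets of $[0,\frac12]$, and $K\ge1/(8H)$. Three facts hold.

- Under $f_1$, every point of $[0,\frac12]$ has gap at least $G/64$.
- Under $f_a$, every point beyond $a+2H$ has gap at least $3\epsilon/8$, because $f_a'\ge3G/8$ beyond $a+H$.
- The functions $f_a$ and $f_1$ agree on $[0,a]$. On the cell they differ by at most $2^\nu\epsilon/(1+\nu)\le\epsilon$.

Suppose that a monotone policy has regret at most $T\epsilon/1024$ on all these losses. Let $E=\{x_{\lceil T/2\rceil}>a+2H\}$. Monotonicity and the first two facts give $\mathbb P_1(E^c)\le1/4$ and $\mathbb P_a(E)\le1/4$.

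The event $E$ is determined by the history stopped at the first action beyond $a+2H$. By Pinsker's inequality, the two laws of this history have divergence at least $1/2$. By the third fact, their divergence is at most $\epsilon^2\mathbb E_1N_a/2$, where $N_a$ counts the plays in the cell. Hence $\mathbb E_1N_a\ge\epsilon^{-2}$.

Summing over the cells, the regret under $f_1$ is at least

$$
\frac1{8H}\cdot\frac1{\epsilon^2}\cdot\frac G{64}=\frac{T\epsilon}{512},
$$

which is a contradiction. $\blacksquare$

### B.2 Proof of Theorem 2

Here $s$ is $1$-Lipschitz, $\Delta(x)\le\kappa s(x)^2/2$, and $\Delta(x)\le(x-x^\star)^2/2$. Let $\mathcal E$ be the event that every probe of confidence $L$ has error at most its accuracy parameter. There are $O(1/H)$ such probes, so $\mathbb P(\mathcal E^c)\lesssim1/T$.

**(I) Cost of Step 1.** Let $g_j=2^{-j}$. For each $j$ such that the first $j$ attempts are abandoned, let $b_j$ be the action after them. Put

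$$
W_j=s(b_j)_+/g_j,\qquad W=\max_jW_j .
$$

An attempt moves by less than $2H$. Thus $W_0\le1$, and

$$
2W_j-4H/g_j\le W_{j+1}\le2W_j .
$$

Over the attempted levels, $\sum_jH/g_j\le1$. Summing the left inequality gives $\sum_jW_j\le2W+4$.

Let $w\ge8$. The first $j$ with $W_j>w/2$ has $W_j\le w$. Hence $W>w$ requires the attempt at level $g_j$ to be abandoned. All secants in that attempt are at least $s(b_j)-2H\ge(w/2-1)g_j$. By (1),

$$
\mathbb P(W>w)\le\sum_{\ell\ge1}e^{-\ell(w/2-3)^2},\qquad\text{and so}\qquad\mathbb EW^2\lesssim1 .
$$

The attempt at level $g_j$ takes at most $20L^2/(g_jH)^2$ rounds. Its gaps to the left of $x^\star$ are at most $\kappa W_j^2g_j^2/2$. Since $\sum_jW_j^2\le(2W+4)^2$, Step 1 contributes $O(L^2/H^2)$ to $\mathbb E\Lambda$.

**(II) Overshoot in Step 1.** In an attempt that starts at or beyond $x^\star$, every secant is nonpositive. The probe of confidence $\ell$ then passes with probability at most $e^{-4\ell}$. An attempt that ends with this probe moves by less than $2H\ell/L$. Its movement therefore has conditional second moment $O(H^2/L^2)$.

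There are at most $L$ attempts, and the attempt that crosses $x^\star$ moves by less than $2H$. By Minkowski's inequality, the endpoint $b$ of Step 1 satisfies $\mathbb E(b-x^\star)_+^2\lesssim H^2$.

**(III) Step 2.** Work on $\mathcal E$. On entry, $s(x)\ge g-H\ge q$. Suppose that $0<q\le s(x)$ before a probe, and put $x'=x+q/8$. Since $s(x)\le x^\star-x$, we have $x'<x^\star$. The secant lies in $[s(x)-q/8,\ s(x')+q/8]$. The updated value $q'$ therefore satisfies

$$
s(x)/2\le q'\le s(x').
$$

By induction, Step 2 never passes $x^\star$, and it ends with $s(x_\infty)<2H$.

The first probe takes $O(L/q^4)$ rounds at gap $O(W^2q^2)$, so it costs $O(W^2L/H^2)$. Each later probe has $H\le q\le s(x)\le2q$ and costs $O(L/s(x)^2)$. By strong convexity, it multiplies $s$ by at most $1-1/(16\kappa)$. These later costs sum geometrically to $O(L/H^2)$.

If the algorithm commits in Step 1 at a point $x_\infty\le x^\star$, then $s(x_\infty)\le2H\max(1,W)$. Together with (II), this gives $\mathbb E[\Delta(x_\infty)\mathbf 1_{\mathcal E}]\lesssim H^2$. By (B.1), the regret is $O(L^2/H^2+TH^2)=O(\sqrt T\log T)$.

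**(IV) Information about the minimizer.** For the lower bound, fix a monotone policy. Let $R$ be the larger of $\sqrt T$ and its worst regret on the quadratic family. We may assume $R\le\sqrt T\log T$, and it suffices to prove $R=\Omega(\sqrt T\log T)$.

Put $\lambda=\sqrt T$. Let $\mathbb P_a$ be the law of the interaction when the minimizer is $a$ and $c\sim N(0,1/\lambda)$. Define

$$
z_t=y_t-\frac{x_t^2}2,\qquad n_t=\lambda+t-1,\qquad\bar x_t=\frac1{n_t}\sum_{i<t}x_i,\qquad\bar z_t=\frac1{n_t}\sum_{i<t}z_i .
$$

Given the history and $x_t$, the variable $z_t$ is Gaussian with mean $\bar z_t-a(x_t-\bar x_t)$ and variance $1+1/n_t$. Let

$$
V_n=\min_{b\in\mathbb R}\Big\{\lambda b^2+\sum_{t\le n}(x_t-b)^2\Big\}.
$$

The update formula for a sum of squares gives $V_t-V_{t-1}=(x_t-\bar x_t)^2/(1+1/n_t)$. The conditional divergence between $\mathbb P_0$ and $\mathbb P_a$ in round $t$ is thus $a^2(V_t-V_{t-1})/2$.

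Stop at the first $t$ with $a^2V_t>1/8$. This is known before $y_t$ is observed. The stopped histories have divergence at most $1/16$, so their total variation distance is less than $1/4$.

Take an integer $n\in[128R,T/2]$ and set $a=\sqrt{128R/n}\le1$. Then $na^2/8=16R$. Monotonicity and the regret bound give

$$
\mathbb P_a(x_n<a/2)\le\frac1{16},\qquad\mathbb P_0(x_n\ge a/2)\le\frac1{16}.
$$

The event $\{x_n\ge a/2\}\cup\{a^2V_n>1/8\}$ is determined by the stopped history. Therefore

$$
\mathbb P_0(a^2V_n>1/8)\ge\frac{15}{16}-\frac14-\frac1{16}>\frac12,\qquad\text{and so}\qquad\mathbb E_0\sqrt{V_n/n}\ge\frac1{64\sqrt R}.\tag{B.5}
$$

**(V) Accumulation across time scales.** Let $D_i=x_{2^i}-x_{2^{i-1}}\ge0$. For $t\le n=2^j$, we have $x_n-x_t\le\sum_{i=1}^jD_i\mathbf 1\{t<2^i\}$. Choosing $b=x_n$ in $V_n$ and applying Minkowski's inequality yields

$$
\sqrt{V_n/n}\le\sqrt{\lambda/n}\;x_n+\sum_{i=1}^j2^{(i-j)/2}D_i .
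$$

The interval $[128R,T/2]$ contains $J=\Omega(\log T)$ powers of two, all larger than $\lambda$. Let $N$ be the largest. Summed over these powers, the right-hand side is at most $8x_N$. By (B.5), $\mathbb E_0x_N\ge J/(512\sqrt R)$.

Under $\mathbb P_0$, every round from $N$ onward has gap at least $x_N^2/2$. Hence

$$
R\ge\frac T4(\mathbb E_0x_N)^2\ge\frac{TJ^2}{4\cdot512^2R},
$$

which gives $R\ge J\sqrt T/1024$. $\blacksquare$

### B.3 Proof of Theorem 3

Subscripts index coordinates, and $v=x^\star-x$. Algorithm 3 makes at most $d/h\lesssim T$ probes. We may therefore work on the event that each has error at most its accuracy $w$.

**(I) One sweep.** In both parameter settings, $\sqrt d\,h\le w$. Let $x$ be the action at the end of a sweep. Each secant is an average of $s_j$ over points within distance $\sqrt d\,h$ of $x$. Thus $|\hat s_j-s_j(x)|\le2w$ for probed coordinates. Unprobed coordinates have $v_j<h$.

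Suppose that $v_j\ge-Bw$ for all $j$. Then Lemma 2 applies with $M=\max(\hat s_i,Bw)+2w$. If Climb returns, it gives

$$
\|v\|\le2\kappa\sqrt d\,(B+2)w.\tag{B.6}
$$

If Climb moves coordinate $i$, then $0\le M-4w\le s_i(x)\le M$. Before the move, we therefore have

$$
v_i\ge\gamma M-4mw.\tag{B.7}
$$

**(II) Below the threshold.** There are at most $L$ levels. We show by induction over the sweeps that no move passes $x^\star$ in its coordinate, and that each level has at most $N_0$ sweeps.

While these statements hold, only probes create overshoot, so $v_j\ge-N_0Lh=-\delta\ge-w$. Part (I) then applies. By (B.7) and the choice of $B$, every move starts with $v_i\ge w$. It does not overshoot, and it reduces $\|v_+\|_1$ by $w$. At the start of level $w$, we have

$$
\|v_+\|_1\le4\kappa d(B+2)w.
$$

This follows from (B.6) at the previous level, or from $\|v_+\|_1\le d$ at the first level. Probes cannot increase $\|v_+\|_1$. The level thus has at most $N_0-1$ moves, which completes the induction.

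Throughout level $w$, we have $\Delta\le\|v\|^2/2\lesssim w^2$. The level takes $O(L/(wh)^2)$ rounds. By (B.6), the final gap is $O(\delta^2)$. The regret is therefore

$$
O(L^2/h^2+T\delta^2)=O(L^4/\delta^2+T\delta^2)=O(\sqrt T\log^2T).
$$

For the lower bound in (a), add the known function $\sum_{j\ge2}x_j^2/2$ to the quadratics of Theorem 2. A policy for these losses induces a one-dimensional monotone policy with no larger regret.

**(III) At the threshold.** Each coordinate is selected at most $1/w+1$ times, so there are at most $3d/w$ sweeps. All probes together thus advance a coordinate by at most $w$.

By (B.7), a move leaves $v_i\ge-(4m+1)w$. Induction then gives $v_j\ge-(4m+2)w=-Bw$ at all times, as part (I) requires. The algorithm commits after $O(L/w^7)$ rounds, and (B.6) bounds its final gap by $O(w^2)$. With $w=T^{-1/9}$, this proves (b).

**(IV) Above the threshold.** Let $\alpha=1/\kappa$ and $\theta=2/(\sqrt d+1)$. The condition $\kappa>\kappa_d$ is equivalent to $\theta<1-\alpha$.

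Let $\mathbf 1$ be the all-ones vector and $e_i$ the $i$th basis vector. Let $u^i$ be the unit vector in the direction $e_i+\mathbf 1/\sqrt d$. The number $b=\langle\mathbf 1,u^i\rangle>0$ does not depend on $i$, and direct computation gives $bu^i=(\sqrt d\,e_i+\mathbf 1)/2$. Define

$$
\rho=b\Big(1-\frac\theta{1-\alpha}\Big)>0,\qquad f^i(x)=\frac\alpha2\|x-\mathbf 1\|^2+\frac{1-\alpha}2\big(\langle u^i,x\rangle-\rho\big)_+^2 .
$$

Each $f^i$ is $\alpha$-strongly convex and has a $1$-Lipschitz gradient. At the point $z^i=\mathbf 1-\theta bu^i$, we have $\langle u^i,z^i\rangle-\rho=\alpha\theta b/(1-\alpha)$. Hence $\nabla f^i(z^i)=0$.

Coordinate $i$ of $z^i$ is $0$, and the other coordinates equal $1-\theta/2\in[\frac12,1]$. Thus $f^i\in\mathcal S_d(\kappa)$.

Let $q=\min\{\rho/(2\sqrt d),1/4\}$ and $Q=[0,q]^d$. All the losses $f^i$ agree on a neighborhood of $Q$. The history stopped at the first action outside $Q$ therefore has the same law under all of them, even with exact values and gradients.

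Let $I$ be the first coordinate of that action which exceeds $q$. Put $I=1$ if the policy never leaves $Q$. Some $i$ satisfies $\mathbb P(I=i)\ge1/d$. On this event, monotonicity ensures that every action either lies in $Q$ or has coordinate $i$ larger than $q$. In both cases its distance from $z^i$ is at least $q$.

The regret under $f^i$ is consequently at least $\alpha q^2T/(2d)$. The matching upper bound follows from $\Delta\le d/2$. $\blacksquare$
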